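\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{hypothesis}{Hypothesis H}
\let\eps=\varepsilon
\let\le=\leqslant
\let\ge=\geqslant
\def\O{\mathcal{O}}
\def\diag{\mathop{\mathrm{diag}}\nolimits}

\begin{document}
\title{No Krylov acceleration for low--rank linear systems in higher dimensions: the worst case of AMEn and conditional lower bounds for all solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating minimal energy (AMEn) method for linear systems in the tensor train format has a convergence proof at the rate of steepest descent. In experiments it behaves like a Krylov method, even for nonsymmetric matrices.
In this paper we ask whether such behaviour can be guaranteed, for AMEn or for any other solver.
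For AMEn it cannot. With exact residuals and exact local solves, it needs order $\kappa\log(1/\eps)$ sweeps on an explicit symmetric positive definite system of condition number $\kappa$, and it approaches a cycle on an explicit system with $A+A^\top=2I$.
For arbitrary algorithms we assume that circuit satisfiability cannot be decided exponentially faster than by exhaustive search, which follows from the randomized strong exponential time hypothesis.
Then no algorithm halves the energy of positive definite systems in $d$ dimensions in time $\kappa^{1-\eps}d^{\O(1)}$, and none halves the residual of nonsymmetric systems in time $\kappa^{2-\eps}d^{\O(1)}$.
This holds for matrices of bounded ranks, right--hand sides of rank one, and solutions with at most $d$ nonzero entries.
We obtain similar bounds for ground states and stationary distributions.
For linear systems we do not prove a matching upper bound on the running time.
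\end{abstract}

\section{Introduction}
In this paper we study how the cost of solving a linear system $Ax=y$ in $d$ dimensions depends on its condition number $\kappa$.
The matrix and the right--hand side are given in the \emph{tensor train} (TT) format~\cite{osel}, and the solution is known to have small TT--ranks.
Such systems are usually solved by alternating schemes~\cite{white,hrs}, or by Krylov methods with rank truncation~\cite{kt,bg,ttgmres}.

The \emph{alternating minimal energy} (AMEn) algorithm of Dolgov and Savostyanov~\cite{ds1,ds2} optimizes one TT--core at a time and expands its basis by the residual.
For symmetric positive definite (SPD) matrices they prove convergence by comparison with steepest descent, which takes order $\kappa$ steps to halve the error.
Their experiments show much more. The convergence resembles that of GMRES, and for nonsymmetric systems it is fast without passing to the normal equations, whose condition number is $\kappa^2$.
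The conclusion of~\cite{ds2} asks whether a connection with Krylov or Newton methods explains this.

For ordinary matrices the benchmark is known.
Conjugate gradients need order $\sqrt\kappa$ matrix--vector products for an SPD system. Applied to the normal equations, they need order $\kappa$ products for a general one. Both counts are optimal~\cite{ny,dem}.
One would like a tensor method with the same counts, at a cost per step which depends only on $d$ and on the ranks of the data and the solution.

We show that AMEn is not such a method and that, under a standard complexity hypothesis, no such method exists.
The first statement is unconditional and rests on a $3\times3$ matrix equation for which all AMEn iterates can be written down.
The second is our main result, Theorem~\ref{thm:main}.
It assumes that satisfiability of circuits with $n$ inputs takes time $2^{(1-o(1))n}$, and gives the following worst--case picture, up to factors $\kappa^{o(1)}d^{\O(1)}$.
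\begin{center}
\begin{tabular}{lccc}
\hline
 & Krylov steps & gradient steps & time of any TT solver\\
\hline
SPD systems & $\sqrt\kappa$ & $\kappa$ & at least $\kappa$\\
nonsymmetric systems & $\kappa$ & $\kappa^2$ & at least $\kappa^2$\\
ground states & $\sqrt\kappa$ & $\kappa$ & at least $\kappa$\\
\hline
\end{tabular}
\end{center}
In the second row both step counts refer to the normal equations. In the last row $\kappa$ is the inverse relative gap.
For SPD systems the bound holds along the whole convergence curve. Up to the same factors, time $T$ removes at most a fraction $T/\kappa$ of the energy, whereas $T$ conjugate gradient steps remove a fraction of order $T^2/\kappa$.
The algorithm may be randomized, and may use any preconditioner which it can construct within its time.
The hard problems have bounded TT--ranks and exactly sparse solutions, so the obstacle is not a lack of low--rank approximability.

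The closest earlier work is that of Schuch, Cirac and Verstraete~\cite{scv}.
They observed that the history state~\cite{ksv} of a classical computation has small TT--ranks, and deduced that low--rank ground states can be hard to find.
Their result does not concern linear systems or convergence rates.
We use their observation, together with a register which moves along the chain, as in~\cite{agik}.
Adding a rank--one term to a search Hamiltonian goes back to Farhi and Gutmann~\cite{fg}, and the scaled augmented system in Section~\ref{sec:nonsym} is due to Bj\"orck~\cite{bjorck}.
Lower bounds linear in $\kappa$ are known for quantum linear solvers~\cite{hhl,od}, without a low--rank assumption on the solution.
Bounds on the number of matrix--vector products~\cite{ny,dem} do not transfer to our setting, where the algorithm knows the whole matrix.
The new point is to keep the solution exactly of low rank while the condition number equals, up to polynomial factors, the size of the search space or its square root.

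Section~\ref{sec:def} fixes the notation and the model of computation.
In Section~\ref{sec:amen} we analyse AMEn, and in Section~\ref{sec:main} we prove the bounds for arbitrary solvers.
The appendix shows that the linear systems in question can be solved with polynomially many operations in $\kappa$ and $d$, so that the issue is indeed the exponent.

\section{Notations and definitions}\label{sec:def}
A vector $x$ with indices $i_1,\ldots,i_d$ is in the TT format if
$$
x(i_1,\ldots,i_d)=X^{(1)}(i_1)\,X^{(2)}(i_2)\cdots X^{(d)}(i_d),
$$
where the \emph{cores} $X^{(k)}(i_k)$ are $r_{k-1}\times r_k$ matrices and $r_0=r_d=1$.
The $r_k$ are the \emph{TT--ranks}, and the ranges of the $i_k$ are the \emph{mode sizes}.
Matrices are represented in the same way, with a pair $(i_k,j_k)$ in each core.
Ranks add under sums and multiply under matrix products~\cite{osel}.
A Kronecker product has rank one, and a vector with $r$ nonzero entries has ranks at most $r$.

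We write $\|\cdot\|$ for the Euclidean and spectral norms, $\kappa(A)=\|A\|\,\|A^{-1}\|$, and $x_\star=A^{-1}y$.
A matrix is \emph{positive real} if $A+A^\top$ is positive definite.
For an SPD matrix the \emph{energy} is
$$
J(x)=\|x_\star-x\|_A^2=(x,Ax)-2(y,x)+(y,x_\star).
$$

We call a problem in $d$ dimensions \emph{compact} if
\begin{itemize}
\item the mode sizes are at most $3$, and the TT--ranks of the matrix are at most $40$;
\item the right--hand side, if there is one, has rank one;
\item the entries of the given cores are rational numbers of at most $d$ bits;
\item the exact solution has at most $d$ nonzero entries.
\end{itemize}

A \emph{solver} is a randomized algorithm which receives the cores and succeeds with probability at least $2/3$.
It returns a tensor train of any ranks, whose cores hold fixed--point numbers of $d^{\O(1)}$ bits.
We use only one property of this output: its scalar product with a rank--one vector can be computed in time $d^{\O(1)}$ times its storage, and the storage is bounded by the running time.
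Any other format with this property would do.

\begin{hypothesis}
There is no $\eps>0$ for which a randomized algorithm decides the satisfiability of Boolean circuits with $n$ inputs and $s\ge n$ gates in time $2^{(1-\eps)n}s^{\O(1)}$.
\end{hypothesis}
The randomized strong exponential time hypothesis~\cite{ip} excludes such an algorithm already for formulas in conjunctive normal form with clauses of bounded width. It therefore implies Hypothesis~H.

\section{The worst case of AMEn}\label{sec:amen}
\subsection{AMEn in two dimensions}
For $d=2$ we regard vectors as matrices.
One sweep of~\cite[Alg.~1]{ds2} with the exact residual, started from $t$, consists of three steps.
\begin{enumerate}
\item Let $\mathcal V$ be the row space of $t$. Find $u$ with rows in $\mathcal V$ such that $z=y-Au$ is orthogonal to all matrices with rows in $\mathcal V$.
\item Let $\mathcal U$ be the sum of the column spaces of $u$ and $z$.
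\item Find $x$ with columns in $\mathcal U$ such that $y-Ax$ is orthogonal to all matrices with columns in $\mathcal U$.
\end{enumerate}
Here bases are taken minimal, i.e.\ linearly dependent vectors are discarded.
If $A$ is positive real, both Galerkin problems have unique solutions. If $A$ is SPD, they minimize the energy.

The idea of the example is to hide one unknown in a row and another in a column.
Each Galerkin step can then correct only one of them, and the residual never points outside the current basis.
Let $E_{ij}$ be the $3\times3$ matrix units, let $|p+q|<2$, and put
\begin{equation}\label{eq:ex}
Ax=x+p\,x_{33}E_{12}+q\,x_{12}E_{33},\qquad y=E_{11}+E_{23}.
\end{equation}
This operator is positive real and has TT--rank at most three, and $x_\star=y$.
With $\gamma=1-pq>0$, consider the curve
$$
x(b)=E_{11}-p\eta bE_{12}+\eta(E_{23}+bE_{33}),\qquad \eta=\frac1{1+\gamma b^2}.
$$
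It passes through $x(0)=x_\star$, and the residual along it is
\begin{equation}\label{eq:res}
y-Ax(b)=(1-\eta)E_{23}-\gamma\eta bE_{33}.
\end{equation}

\begin{lemma}\label{lem:sweep}
One sweep maps $x(b)$ to $x(b')$, where
$$
a=-\frac{pb}{1+\gamma b^2},\qquad b'=-\frac{qa}{1+\gamma a^2}.
$$
\end{lemma}
\begin{proof}
The row space of $x(b)$ is spanned by $(1,a,0)$ and $(0,0,1)$.
Let $\xi=1/(1+\gamma a^2)$ and
$$
u=\xi(E_{11}+aE_{12})+E_{23}+b'E_{33}.
$$
Then $z=(1-\xi)E_{11}-\gamma\xi aE_{12}$.
Its only nonzero row is orthogonal to both spanning vectors, because $1-\xi=\gamma\xi a^2$. Hence $u$ is the result of step~1.

The column space of $u$ is spanned by $(1,0,0)^\top$ and $(0,1,b')^\top$. It contains the columns of $z$, so it equals $\mathcal U$.
The columns of $x(b')$ lie in $\mathcal U$, and by~\eqref{eq:res} those of its residual are orthogonal to $\mathcal U$.
Hence $x(b')$ is the result of step~3.
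\end{proof}

\begin{theorem}\label{thm:spd}
Let $\kappa>1$ and $p=q=\Omega=(\kappa-1)/(\kappa+1)$.
Then $A$ in~\eqref{eq:ex} is SPD with condition number $\kappa$, and the AMEn iterates started from $x_0=x(1)$ satisfy
$$
\|x_\star-x_k\|_A\ge\tfrac12\,\Omega^{2k}\,\|x_\star-x_0\|_A\qquad\text{for all }k\ge0.
$$
\end{theorem}
\begin{proof}
The eigenvalues of $A$ are $1$ and $1\pm\Omega$, and $\gamma=1-\Omega^2$.
Since $x(b)$ is orthogonal to its residual, \eqref{eq:res} gives
$$
J(x(b))=(x_\star,y-Ax(b))=1-\eta=\frac{\gamma}{w+\gamma},\qquad w=b^{-2}.
$$
Each of the two maps in Lemma~\ref{lem:sweep} acts on the inverse square as
$$
w\mapsto w'=\Omega^{-2}(w+2\gamma+\gamma^2/w).
$$
For $w\ge1$ we get $w'\ge1$ and $w'+3\le\Omega^{-2}(w+3\gamma)+3=\Omega^{-2}(w+3)$.
After $k$ sweeps, therefore, $w+3\le4\Omega^{-4k}$ and $J(x_k)\ge\gamma\Omega^{4k}/4$.
It remains to note that $J(x_0)\le\gamma$.
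\end{proof}

By~\cite[Thm.~1]{ds2}, in two dimensions a sweep with the exact residual reduces the error at least by the factor $\Omega$.
The worst--case number of sweeps for relative accuracy $\eps\le1/4$ is thus of exact order $\kappa\log(1/\eps)$, for $\kappa\ge2$.
In particular, the convergence need not become superlinear near the solution.

\begin{theorem}\label{thm:cycle}
Let $p=-q>1$ in~\eqref{eq:ex}, so that $A+A^\top=2I$ and $\kappa(A)=\sqrt{1+p^2}$.
Started from any $x(b)$ with $b\ne0$, however close to $x_\star$, the AMEn iterates approach a cycle of period two, and
$\liminf_k\|y-Ax_k\|\ge1-1/p$.
\end{theorem}
\begin{proof}
Now $b'=-\varphi(\varphi(b))$ with the odd function $\varphi(b)=pb/(1+\gamma b^2)$.
It has a fixed point $b_\infty>0$, given by $1+\gamma b_\infty^2=p$.
For $b>0$, the derivative of $\log\varphi$ with respect to $\log b$ is $(1-\gamma b^2)/(1+\gamma b^2)\in(-1,1)$.
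So $\log\varphi$ maps every compact interval centred at $\log b_\infty$ into itself as a strict contraction.
Hence $|b|\to b_\infty$, while the sign of $b$ alternates.
Consequently $\eta\to1/p$, and~\eqref{eq:res} gives the bound.
\end{proof}

\subsection{AMEn in higher dimensions}
Both examples extend to every $d>2$.
Take the matrix $A\otimes I\otimes\cdots\otimes I$, and multiply the right--hand side and the initial guess by $e_1\otimes\cdots\otimes e_1$.
The first two core updates are those above. After them the reduced system of~\cite{ds2} is solved exactly, and the remaining updates change nothing.

\begin{remark}
The residual $z$ has rank one. Enrichments from its column space, such as the SVD, Cholesky and ALS approximations of~\cite[Sec.~4]{ds2}, therefore give the same iterates.
The two nonzero singular values of the iterates stay away from zero, so rounding with a small tolerance has no effect either.
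\end{remark}

\begin{remark}
It is not essential that the enrichment already lies in the basis.
Append a fourth row, on which $A$ acts as the identity and $y$ vanishes. Then replace the system by $T^\top A(Tx)=T^\top y$, where $T=I+cE_{14}$ and $c\ne0$ is small.
The fourth row of every residual becomes $c$ times its first row.
Now $z$ adds a new direction to $\mathcal U$, but $x(b')$ still satisfies the Galerkin conditions, because the first row of~\eqref{eq:res} is zero.
The new direction gets a zero coefficient and is removed by rounding.
\end{remark}

\section{Lower bounds for all solvers}\label{sec:main}
\subsection{Four problems and one reduction}
The examples above exploit the short memory of AMEn, and a modified algorithm can solve them at once.
The following theorem shows that no modification helps in general.
In each part the number $\kappa$ is given to the solver.

\begin{theorem}\label{thm:main}
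Assume Hypothesis~H, and let $0<\eps<1$.
No solver performs any of the following tasks for all compact problems.
\begin{enumerate}
\item[(a)] Fix a rational $\theta\in(\eps,1]$. Given an SPD system with $\kappa(A)\le\kappa$, find in time $\kappa^{\theta-\eps}d^{\O(1)}$ a vector $x$ with
$$
J(x)\le\bigl(1-\tfrac12\kappa^{\theta-1}\bigr)J(0).
$$
\item[(b)] Given a positive real system with $\kappa(A)\le\kappa$, find in time $\kappa^{2-\eps}d^{\O(1)}$ a vector $x$ with $\|y-Ax\|\le\frac12\|y\|$.
\item[(c)] Let $A$ be symmetric with a simple eigenvalue $0$ and all other eigenvalues in a given interval $[\Delta,\kappa\Delta]$, $\Delta>0$. Given a coordinate vector at an angle of at most $\pi/4$ to the ground state, find in time $\kappa^{1-\eps}d^{\O(1)}$ a vector $x\ne0$ with $(x,Ax)\le\Delta\|x\|^2/16$.
\item[(d)] Let $A$ generate a Markov process with exit rates at most $3$ and a unique stationary distribution $x_\star$. Suppose that at time $\kappa$ every initial distribution is within total variation distance $1/4$ of $x_\star$. Find in time $\kappa^{1-\eps}d^{\O(1)}$ a vector $x$ with $\|x-x_\star\|_1<1$.
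\end{enumerate}
\end{theorem}

All four parts follow one scheme.
By the theorem of Valiant and Vazirani~\cite{vv}, see also~\cite[Thm.~17.18]{ab}, one can adjoin to a satisfiable circuit at most $n+1$ random linear equations modulo two, so that with probability at least $1/(8n)$ exactly one satisfying assignment remains.
The number of inputs does not change.

It therefore suffices to find the satisfying assignment $a_\star$ of a circuit which has exactly one, in time $2^{(1-\eps')n}s^{\O(1)}$ for some $\eps'>0$.
Indeed, we may then repeat the isolation $\O(n)$ times, stop each run at this time bound, and test its answer. This would contradict Hypothesis~H.
We may assume that $n$ is even and large.
In each part we build a compact problem with $d=s^{\O(1)}$ and read $a_\star$ from the output of the solver.

\subsection{A circuit as a tensor train of bounded rank}
Let $C$ be a circuit with $n$ inputs and $s\ge n$ gates of types AND and NOT. The gates are listed in the order of evaluation, and the last one is the output.
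We evaluate $C$ reversibly~\cite{bennett} on a register of $\ell=n+s$ bits, which initially holds $(a,0,\ldots,0)$.
Operation $j$ flips bit $n+j$ if gate $j$ is true on its arguments.
It is an involution on all contents of the register, and it never changes the input bits.

The register will slide along a binary string, and each operation is attached to its own stretch of the string. This keeps the ranks bounded.
Put
$$
L=s(\ell+1)+1,\qquad d=L+\ell,\qquad m_j=(j-1)(\ell+1)+1,\quad j=1,\ldots,s.
$$
The windows $[m_j,m_j+\ell]$ are disjoint and lie in $[1,L-1]$.
For $i\in\{0,1\}^d$ let the \emph{marker} $m(i)$ be the position of the first digit one, with $m(0)=\infty$.

If $m(i)=m_j$, let $G(i)$ be the result of applying operation $j$ to the $\ell$ digits after the marker. For all other strings let $G(i)=i$.
The map $G$ is an involution which preserves $m(i)$ and $i_d$.
Let $\sigma(i)$ be $G(i)$ shifted one place to the right. Then $\sigma$ is a bijection between
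$$
\mathcal D=\{i:\ m(i)<L,\ i_d=0\}\quad\text{and}\quad \mathcal D'=\{i:\ 2\le m(i)\le L\},
$$
and it increases the marker by one.

Join each $i\in\mathcal D$ to $\sigma(i)$.
The components of this graph are paths with at most $L$ vertices.
Strings with $m(i)>L$ are isolated, and every other component contains exactly one string with $m(i)=1$.
Let $\Gamma_a$ be the path which starts at $\iota(a)=(1,a,0,\ldots,0)$.
It has $L$ vertices, in each of which the marker is followed by $a$. In its last vertex, $i_d=C(a)$.

Define a penalty $\delta(i)\in\{0,1\}$, equal to one in the following three disjoint cases:
\begin{itemize}
\item $m(i)>L$;
\item $m(i)=1$ and $i$ is not of the form $\iota(a)$;
\item $m(i)=L$ and $i_d=0$.
\end{itemize}
Thus $\delta$ vanishes on a whole component if and only if the component is $\Gamma_a$ with $C(a)=1$.
Let $H$ be the Laplacian of the graph plus $\diag\delta$, that is,
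\begin{equation}\label{eq:H}
(x,Hx)=\sum_{i\in\mathcal D}\bigl(x(i)-x(\sigma(i))\bigr)^2+\sum_i\delta(i)\,x(i)^2 .
\end{equation}

\begin{lemma}\label{lem:H}
The vector $\delta$ and the matrix $H$ have TT--ranks at most $4$ and $32$, with small integer cores computable in time $s^{\O(1)}$.
If $a_\star$ is the only satisfying assignment, the kernel of $H$ is spanned by the normalized indicator $v$ of $\Gamma_{a_\star}$, and all other eigenvalues lie in $[L^{-2},5]$.
\end{lemma}
\begin{proof}
A condition which fixes some digits and leaves the others free has an indicator of rank one.
The three cases in $\delta$ need one, two and one such terms.
The indicators of $\mathcal D$ and $\mathcal D'$ are differences of two such terms. Denote the corresponding diagonal matrices by $E$ and $E'$.

The shift $S$, which maps $(i_1,\ldots,i_{d-1},0)$ to $(0,i_1,\ldots,i_{d-1})$, carries one digit across each bond and has rank two.

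The permutation matrix of $G$ is $I+\sum_jT_j$, where $T_j$ is a Kronecker product of $2\times2$ matrices.
Its factors are the projector on the digit $0$ at all positions before $m_j$, the projector on $1$ at $m_j$, the appropriate projectors at the arguments of gate $j$, the flip minus the identity at its target, and the identity elsewhere.
At a given bond, the terms whose windows lie to the right share their left factor. The terms whose windows lie to the left, and $I$ itself, share their right factor. At most one window crosses the bond.
Using these three classes as the rank index gives explicit cores of rank three.

Hence $P=SGE$ has ranks at most $12$, and $H=E+E'+\diag\delta-P-P^\top$ has ranks at most $2+2+4+24=32$.

The bound $\|H\|\le5$ follows from~\eqref{eq:H}.
Let $x$ be supported on a path which contains a penalized vertex.
Each entry of $x$ is the value at that vertex plus at most $L-1$ differences along edges.
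By the Cauchy--Schwarz inequality, $x(i)^2\le L\,(x,Hx)$, and so $\|x\|^2\le L^2(x,Hx)$.
If $x$ is supported on $\Gamma_{a_\star}$ and has mean zero, subtracting its first entry from all entries on the path does not decrease the norm, and the same argument applies.
\end{proof}

\subsection{SPD systems}
Introduce the rank--one unit vectors
$$
y=2^{-n/2}\sum_ae_{\iota(a)},\qquad y_k=2^{-n/2}\sum_a(-1)^{a_k}e_{\iota(a)},\quad k=1,\ldots,n.
$$
Only the first vertex of $\Gamma_{a_\star}$ contributes to their products with $v$:
$$
(y,v)=\beta=(2^nL)^{-1/2},\qquad (y_k,v)=(-1)^{a_{\star,k}}\beta .
$$
We now remove the kernel of $H$ by a rank--one term. This makes the solution exactly proportional to $v$, while the right--hand side does not depend on $a_\star$.

\begin{lemma}\label{lem:key}
Let $M$ be symmetric, with kernel spanned by $v$ and all other eigenvalues at least $\mu\ge1$. Let $A=M+yy^\top$.
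Then $A$ is SPD, and
$$
x_\star=v/\beta,\qquad J(0)=1,\qquad \lambda_{\min}(A)\ge\beta^2/3 .
$$
If $g\mu\ge64$ and $J(x)\le1-g$, then $(y_k,x)$ has the sign $(-1)^{a_{\star,k}}$ for every $k$.
\end{lemma}
\begin{proof}
Write $x=cv+x_\perp$ with $x_\perp\perp v$, and let $\xi=(y,x)$. Then $|c\beta-\xi|\le\|x_\perp\|$, so
$$
\|x\|^2\le2\beta^{-2}\bigl(\xi^2+\|x_\perp\|^2\bigr)+\|x_\perp\|^2\le3\beta^{-2}(x,Ax).
$$
Moreover $Av=\beta y$, which gives $x_\star$ and $J(0)=(y,x_\star)=1$.

We have $J(x)=(x,Mx)+(\xi-1)^2$. If $J(x)\le1-g$, then $\mu\|x_\perp\|^2+g\le2\xi$. Therefore $\xi\ge g/2>0$ and
$$
\|x_\perp\|^2\le\frac{2\xi}{\mu}\le\frac{4\xi^2}{g\mu}\le\frac{\xi^2}{16}.
$$
It follows that $c\beta\ge3\xi/4$.
In the sum $(y_k,x)=(-1)^{a_{\star,k}}c\beta+(y_k,x_\perp)$ the second term is at most $\xi/4$ in modulus, so the first one determines the sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
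Choose
$$
\kappa=\bigl\lceil(2400\,L^32^n)^{1/\theta}\bigr\rceil,\qquad K=\bigl\lceil128\,L^2\kappa^{1-\theta}\bigr\rceil,\qquad A=KH+yy^\top .
$$
The system $Ax=y$ is compact: the ranks of $A$ are at most $33$, and $x_\star$ has $L$ nonzero entries.
Lemma~\ref{lem:key} applies with $\mu=K/L^2$ and $g=\kappa^{\theta-1}/2$. It gives
$$
\kappa(A)\le3(5K+1)\,2^nL\le18\cdot129\,L^32^n\kappa^{1-\theta}\le\kappa .
$$
The solver runs in time $\kappa^{\theta-\eps}d^{\O(1)}=2^{(1-\eps/\theta)n}s^{\O(1)}$.
The signs of the $n$ products $(y_k,x)$ then give $a_\star$.
\end{proof}

\begin{remark}
These systems are easy for conjugate gradients without truncation.
By interlacing, all eigenvalues of $A$ except one lie in $[K/L^2,6K]$.
A Chebyshev polynomial for this interval, multiplied by a linear factor vanishing at the outlier, shows that $\O(L\log\kappa)=d^{\O(1)}$ iterations halve the energy.
The whole difficulty thus lies in the intermediate vectors.
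For a method which halves the energy in $T$ steps of cost $\rho^3d^{\O(1)}$ each, where $\rho$ is the working rank, part~(a) with $\theta=1$ excludes any guarantee of the form $T\rho^3\le\kappa^{1-\eps}d^{\O(1)}$.
In particular, $T=\sqrt\kappa$ cannot be guaranteed with ranks $\rho\le\kappa^{1/6-\eps}d^{\O(1)}$.
\end{remark}

\subsection{Nonsymmetric systems}\label{sec:nonsym}
The SPD system above has the form of normal equations.
The corresponding augmented system has the square root of its condition number, up to polynomial factors.
We perturb it so that it becomes positive real and keeps the same exact solution.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $K=16L^2$ and $\alpha=2^{-n/2}/(2L)$. Put
$$
B=\begin{bmatrix}KH\\ yy^\top\end{bmatrix},\qquad W=H+yy^\top,\qquad
\mathcal A=\begin{bmatrix}\alpha I&B\\-B^\top&\alpha W\end{bmatrix},\qquad
b=\begin{bmatrix}0\\y\\\alpha y\end{bmatrix}.
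$$
The matrix $W$ is SPD, since $(y,v)\ne0$. Hence $\mathcal A$ is positive real.
With $x_\star=v/\beta$ we have $Bx_\star=(0,y)$ and $Wx_\star=y$, so the solution is $(0,0,x_\star)$.
Regard the block index as an additional mode of size three.
Then $b$ has rank one and $\mathcal A=C_1\otimes I+C_2\otimes H+C_3\otimes yy^\top$ with $3\times3$ matrices $C_j$.
The ranks are at most $34$, and the problem is compact.

Lemma~\ref{lem:key} applies to $B^\top B=K^2H^2+yy^\top$ with $\mu=256$.
In particular, $\|Bx\|\ge\beta\|x\|/\sqrt3\ge\alpha\|x\|$ for all $x$.
Suppose that $\mathcal A(w,x)=(f,h)$. Eliminating $w$, we get
$$
(B^\top B+\alpha^2W)\,x=B^\top f+\alpha h .
$$
The scalar product with $x$ gives $\|Bx\|^2\le(\|f\|+\|h\|)\,\|Bx\|$, and so
\begin{equation}\label{eq:stab}
\|Bx\|\le\sqrt2\,\|(f,h)\| .
\end{equation}
Since $\alpha\|x\|\le\|Bx\|$ and $\alpha w=f-Bx$, we conclude that $\|\mathcal A^{-1}\|\le3/\alpha$.
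Also $\|\mathcal A\|\le6K$. We may therefore take
$$
\kappa=18K/\alpha=576\,L^32^{n/2}.
$$

The solver returns $(w,x)$ with residual at most $\|b\|/2$, in time $2^{(1-\eps/2)n}s^{\O(1)}$.
Applying~\eqref{eq:stab} to the error, we obtain
$$
\|B(x-x_\star)\|^2\le\tfrac12(1+\alpha^2)\le\tfrac34 .
$$
The left--hand side is the energy of $x$ for the matrix $B^\top B$.
Lemma~\ref{lem:key} with $g=1/4$ recovers $a_\star$.
\end{proof}

\begin{remark}
If the ranks of the matrix are allowed to grow, the solution can have a single nonzero entry.
For a formula in conjunctive normal form, together with the isolating equations, let $H$ be the diagonal matrix on $\{0,1\}^n$ which counts the violated constraints.
A clause contributes rank one and an equation rank two.
The proofs of (a) and (b) go through with $L=1$ and $\iota(a)=a$, and with the bound $5$ on $\|H\|$ replaced by the number of constraints.
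Under the randomized strong exponential time hypothesis, both bounds thus hold for solutions of rank one, with a factor polynomial in $d$ and in the rank of the matrix in place of $d^{\O(1)}$.
\end{remark}

\subsection{Ground states and master equations}
\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $K=128L^2$, $A=KH+yy^\top$ and $x_\star=v/\beta$.
Put $\Delta=\beta^2/3$ and $\alpha=2^{-n/2}/\lceil\sqrt L\rceil\in[\beta/2,\beta]$.
Fix a coordinate vector $o$ and consider
$$
\mathcal A=\begin{bmatrix}I-(1-\alpha^2)oo^\top&-\alpha oy^\top\\-\alpha yo^\top&A\end{bmatrix}.
$$
Its ranks are at most $37$, and $\|\mathcal A\|\le6K$.
For $x=(x_0,x_1)$ and $\tau=(o,x_0)$, its quadratic form is
$$
\mathcal E(x)=\|x_0-\tau o\|^2+\|x_1-\alpha\tau x_\star\|_A^2\ \ge\ \Delta\|x-\tau\psi\|^2,\qquad \psi=(o,\alpha x_\star),
$$
by Lemma~\ref{lem:key}.
Thus $\psi$ spans the kernel. It has $L+1$ nonzero entries and $\|\psi\|^2\le2$, so its angle to $(o,0)$ is at most $\pi/4$.
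On the hyperplane $\tau=0$ we have $\mathcal E(x)\ge\Delta\|x\|^2$, so the second eigenvalue is at least $\Delta$.
We may take $\kappa=18KL2^n$.

For the output $x$ of the solver,
$$
4\sqrt{\mathcal E(x)}\le\sqrt\Delta\,\|x\|\le\sqrt{\mathcal E(x)}+\sqrt{2\Delta}\,|\tau| .
$$
Hence $\tau\ne0$ and $\mathcal E(x)\le2\Delta\tau^2/9$. This gives
$$
J\bigl(x_1/(\alpha\tau)\bigr)\le\frac{2\Delta}{9\alpha^2}\le\frac8{27}<\frac12 .
$$
Lemma~\ref{lem:key} with $\mu=128$ and $g=1/2$ recovers $a_\star$, in total time $2^{(1-\eps)n}s^{\O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Take the generator $A=-H+2^{-n/2}y\delta^\top$, whose ranks are at most $36$.
The process jumps to each neighbour in the graph at rate one. At a penalized vertex it also restarts, at rate one, from $\iota(a)$ with a uniformly random $a$.
The only closed class is $\Gamma_{a_\star}$, and $x_\star$ is uniform on it.

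On any other path, the vector of expected times to the next restart solves $Ht=\mathbf1$. By Lemma~\ref{lem:H} its entries are at most $L^3$.
Each restart lands in $\Gamma_{a_\star}$ with probability $2^{-n}$.
The process therefore enters this path before time $8\cdot2^nL^3$ with probability at least $7/8$.
After a further time $2L^3$, its total variation distance to the uniform distribution on the path is at most $\frac12\sqrt L\,e^{-2L}\le1/8$.
We may take $\kappa=10\cdot2^nL^3$.

Let $\phi_k(i)=(-1)^{i_{m(i)+k}}$ if $m(i)\le L$, and $\phi_k(i)=0$ otherwise.
This is a sum of $L$ vectors of rank one, its entries are bounded by one, and $(\phi_k,x_\star)=(-1)^{a_{\star,k}}$.
If $\|x-x_\star\|_1<1$, the signs of $(\phi_k,x)$ give $a_\star$, again in total time $2^{(1-\eps)n}s^{\O(1)}$.
\end{proof}

\begin{remark}
The exponent in (d) is sharp.
The jumps of the process can be sampled from the TT--cores of the generator, so that direct simulation~\cite{gillespie} up to time $\O(\kappa)$ costs $\kappa d^{\O(1)}$.
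A histogram of $\O(d)$ independent runs then approximates a distribution with $d$ nonzero entries to the required accuracy.
\end{remark}

\section{Conclusion}
In the worst case, the steepest descent estimate for AMEn has the right dependence on the condition number, and the Galerkin version of the method can fail for positive real matrices.
Under Hypothesis~H, these limitations have a counterpart for every solver.
Low ranks of the data and the solution do not suffice to reach the Krylov exponent for SPD systems, or to avoid the squared condition number for nonsymmetric ones.
This does not contradict the experiments in~\cite{ds2}. It shows that, under this hypothesis, any theory which explains them must use further properties of the problem.

Several questions remain open.

First, we do not know the true exponents for linear systems. The lower bounds are $1$ and $2$, and the simple method in the appendix gives $7$ and $14$.
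An SPD solver with running time nearly linear in $\kappa$ would close the first gap.

Second, our hard matrices encode circuits.
It would be useful to know whether the same bounds hold for discretized differential operators, or which of their properties restores acceleration.

Finally, Theorem~\ref{thm:main} assumes nothing about the shifted solutions $(A+\lambda I)^{-1}y$ with $\lambda>0$.
Small ranks of this whole family are a natural stronger assumption to examine.

\appendix
\section{A polynomial upper bound}
We include the following estimate for comparison and claim no novelty for it.
Iterations with controlled ranks are analysed in~\cite{bs}, and the duality argument below is close to those in~\cite{bakshi,cc}.
Let $\mathcal T_\rho$ denote the left--to--right TT--SVD~\cite{osel} with ranks at most $\rho$, in exact arithmetic.

\begin{lemma}
If $x_\star$ has TT--ranks at most $r<\rho$, then for every $f$
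$$
\|\mathcal T_\rho f-x_\star\|\le(1+\vartheta)\|f-x_\star\|,\qquad\vartheta=\sqrt{dr/(\rho-r)} .
$$
\end{lemma}
\begin{proof}
The TT--SVD constructs nested orthogonal projectors $I=\Pi_0\succeq\cdots\succeq\Pi_{d-1}$, where $\Pi_k$ acts on the first $k$ indices, and returns $\Pi_{d-1}f$.
Put $Q_k=\Pi_{k-1}-\Pi_k$ and $Q=\sum_kQ_k$, and let $e=\|f-x_\star\|$ and $D=\|Qf\|$.

The $k$-th unfolding of $\Pi_{k-1}f$ is within $e$ of a matrix of rank $r$ in the Frobenius norm.
Its $(\rho+1)$-st singular value, which is the spectral norm of the unfolding of $Q_kf$, is therefore at most $e/\sqrt{\rho-r}$.
The $k$-th unfolding of $Q_kx_\star$ has rank at most $r$. Hence
$$
(Qf,x_\star)=\sum_k(Q_kf,Q_kx_\star)\le e\sqrt{\frac r{\rho-r}}\sum_k\|Q_kx_\star\|\le\vartheta e\|Qx_\star\|\le\vartheta e(D+e).
$$
Finally, $\|f-Qf-x_\star\|^2=e^2-D^2+2(Qf,x_\star)\le(1+\vartheta)^2e^2$.
\end{proof}

Let $\lambda I\preceq A\preceq\kappa\lambda I$ and $\rho\ge r+4\kappa^2dr$.
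By the lemma, the iteration
$$
x\mapsto\mathcal T_\rho\bigl(x+(y-Ax)/(\kappa\lambda)\bigr)
$$
reduces the Euclidean error by the factor $1-1/(2\kappa)$.
For a compact problem a step costs $\rho^3d^{\O(1)}$ operations. Relative accuracy $\eps$ thus costs $\kappa^7d^{\O(1)}\log(1/\eps)$ operations.
For a general matrix, the normal equations give the same bound with $\kappa^{14}$.

\begin{thebibliography}{99}
\bibitem{agik} {\sc D.~Aharonov, D.~Gottesman, S.~Irani, and J.~Kempe}, {\em The power of quantum systems on a line}, Comm. Math. Phys., 287 (2009), pp.~41--65.
\bibitem{ab} {\sc S.~Arora and B.~Barak}, {\em Computational complexity: a modern approach}, Cambridge University Press, 2009.
\bibitem{bs} {\sc M.~Bachmayr and R.~Schneider}, {\em Iterative methods based on soft thresholding of hierarchical tensors}, Found. Comput. Math., 17 (2017), pp.~1037--1083.
\bibitem{bakshi} {\sc A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell, and E.~Tang}, {\em Learning the closest product state}, arXiv:2411.04283, 2024.
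\bibitem{bg} {\sc J.~Ballani and L.~Grasedyck}, {\em A projection method to solve linear systems in tensor format}, Numer. Linear Algebra Appl., 20 (2013), pp.~27--43.
\bibitem{bennett} {\sc C.~H. Bennett}, {\em Logical reversibility of computation}, IBM J. Res. Develop., 17 (1973), pp.~525--532.
\bibitem{bjorck} {\sc \AA.~Bj\"orck}, {\em Iterative refinement of linear least squares solutions I}, BIT, 7 (1967), pp.~257--278.
\bibitem{cc} {\sc C.~Cedillo Vayson de Pradenne and J.~Cotler}, {\em Proper agnostic learning of matrix product states and tree tensor networks}, arXiv:2609.30148, 2026.
\bibitem{dem} {\sc M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer}, {\em The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.
\bibitem{ttgmres} {\sc S.~V. Dolgov}, {\em TT-GMRES: on solution to a linear system in the structured tensor format}, arXiv:1206.5512, 2012.
\bibitem{ds1} {\sc S.~V. Dolgov and D.~V. Savostyanov}, {\em Alternating minimal energy methods for linear systems in higher dimensions. Part I: SPD systems}, arXiv:1301.6068, 2013.
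\bibitem{ds2} {\sc S.~V. Dolgov and D.~V. Savostyanov}, {\em Alternating minimal energy methods for linear systems in higher dimensions. Part II: Faster algorithm and application to nonsymmetric systems}, arXiv:1304.1222, 2013.
\bibitem{fg} {\sc E.~Farhi and S.~Gutmann}, {\em Analog analogue of a digital quantum computation}, Phys. Rev. A, 57 (1998), pp.~2403--2406.
\bibitem{gillespie} {\sc D.~T. Gillespie}, {\em A general method for numerically simulating the stochastic time evolution of coupled chemical reactions}, J. Comput. Phys., 22 (1976), pp.~403--434.
\bibitem{hhl} {\sc A.~W. Harrow, A.~Hassidim, and S.~Lloyd}, {\em Quantum algorithm for linear systems of equations}, Phys. Rev. Lett., 103 (2009), 150502.
\bibitem{hrs} {\sc S.~Holtz, T.~Rohwedder, and R.~Schneider}, {\em The alternating linear scheme for tensor optimization in the tensor train format}, SIAM J. Sci. Comput., 34 (2012), pp.~A683--A713.
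\bibitem{ip} {\sc R.~Impagliazzo and R.~Paturi}, {\em On the complexity of $k$-SAT}, J. Comput. System Sci., 62 (2001), pp.~367--375.
\bibitem{ksv} {\sc A.~Yu. Kitaev, A.~H. Shen, and M.~N. Vyalyi}, {\em Classical and quantum computation}, AMS, 2002.
\bibitem{kt} {\sc D.~Kressner and C.~Tobler}, {\em Low-rank tensor Krylov subspace methods for parametrized linear systems}, SIAM J. Matrix Anal. Appl., 32 (2011), pp.~1288--1316.
\bibitem{ny} {\sc A.~S. Nemirovsky and D.~B. Yudin}, {\em Problem complexity and method efficiency in optimization}, Wiley, 1983.
\bibitem{od} {\sc D.~Orsucci and V.~Dunjko}, {\em On solving classes of positive-definite quantum linear systems with quadratically improved runtime in the condition number}, Quantum, 5 (2021), 573.
\bibitem{osel} {\sc I.~V. Oseledets}, {\em Tensor-train decomposition}, SIAM J. Sci. Comput., 33 (2011), pp.~2295--2317.
\bibitem{scv} {\sc N.~Schuch, I.~Cirac, and F.~Verstraete}, {\em Computational difficulty of finding matrix product ground states}, Phys. Rev. Lett., 100 (2008), 250501.
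\bibitem{vv} {\sc L.~G. Valiant and V.~V. Vazirani}, {\em NP is as easy as detecting unique solutions}, Theoret. Comput. Sci., 47 (1986), pp.~85--93.
\bibitem{white} {\sc S.~R. White}, {\em Density-matrix algorithms for quantum renormalization groups}, Phys. Rev. B, 48 (1993), pp.~10345--10356.
\end{thebibliography}
\end{document}
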